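\documentclass[pre, reprint]{revtex4-1}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}
\title{Maximum number of collisions in rejection-free Monte-Carlo dynamics with repulsive potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the rejection-free Monte-Carlo scheme of Peters and de With, particles with a smooth central pair potential collide elastically at random distances.
We ask how many collisions $n$ particles can undergo in open space when the velocities are not redrawn.
For identical particles with a non-constant repulsive potential, in any fixed dimension $d\ge2$, the maximum is shown to be $\exp[\Theta(n\ln n)]$.
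The upper bound is independent of the potential, the temperature and the initial state.
The lower bound is reached with positive probability when a single particle is set in motion.
As an application, the scheme is shown to be well defined for a truncated Lennard-Jones system in a periodic box, from every initial state with distinct positions.
\end{abstract}

\maketitle

\section{Introduction}

An event-driven simulation advances from one collision to the next, so its cost is set by the number of collisions.
Peters and de With \cite{PdW} showed that the canonical ensemble of a smooth potential can be sampled in this way.
Particles move along straight lines, and a pair that is climbing its potential may at any moment undergo a Newtonian collision.
In statistics the scheme is now known as the local bouncy particle sampler \cite{BVD}.

For hard spheres, counting collisions is a classical problem.
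Sinai asked whether $n$ spheres in open space can collide infinitely often, and Vaserstein proved that they cannot \cite{Vaserstein}.
Burago, Ferleger and Kononenko gave the first bounds that are independent of the initial state.
For equal masses these are $(32n^{3/2})^{n^2}$ if the radii are equal \cite{BFK} and $(400n^2)^{2n^4}$ if they are arbitrary \cite{BFK2}.
For identical spheres in dimension $d$, Burdzy lowered the bound to $n^{(c_d+o(1))n}$ with $c_d=\frac32 5^d+\frac92$ \cite{Burdzy}.
Examples with $2^{\lfloor n/2\rfloor}$ collisions were constructed by Burago and Ivanov for $d\ge3$ \cite{BI} and by Qiu for $d=2$ \cite{Qiu}.

The same question does not seem to have been asked for the rejection-free scheme, and these upper bounds do not cover it.
There is no contact distance, and hence no billiard table.
A pair collides at a different separation each time, and a particle can have all the others within range.
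If the potential diverges at the origin, it is not even clear that collisions cannot accumulate in a finite time, because the usual argument requires locally bounded forces \cite{DGM}.
The closest model is that of pinned billiard balls \cite{ABD,BD}.
There, too, the order of the collisions is arbitrary, but the balls do not move and only touching balls collide.

We show that for $n$ identical particles with a non-constant repulsive potential, in open space of fixed dimension $d\ge2$ and without redrawing of velocities, the maximum number of collisions obeys
\begin{equation}\label{eq:main}
\tfrac12-o(1)\le\frac{\ln K_{\max}}{n\ln n}\le18d+o(1).
\end{equation}
The order of $\ln K_{\max}$ is thus determined, and it is the same for all such potentials and all temperatures.
For the upper bound we divide phase space into cells such that no two collisions leave the system in the same cell.
For the lower bound we use the freedom to time a collision so that it is as weak as we please.

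\section{Collisions at a distance}

Consider $n\ge2$ particles in $\mathbb{R}^d$ with positions $\bx_i$, velocities $\bv_i$ and masses $m_i$.
Unequal masses correspond to a diagonal choice of the matrix $\mathbf{M}$ in Ref.~\cite{PdW}.
We take the smallest mass as the unit and write $\mu=\sum_i m_i$, so that $\mu=n$ for equal masses.
For a pair $\alpha=(i,j)$ we define
\begin{equation}
\begin{aligned}
\br_\alpha&=\bx_i-\bx_j, & \be_\alpha&=\br_\alpha/|\br_\alpha|,\\
\bw_\alpha&=\bv_i-\bv_j, & s_\alpha&=\be_\alpha\cdot\bw_\alpha .
\end{aligned}
\end{equation}
The pair is approaching if its radial velocity $s_\alpha$ is negative.

Throughout, the pair potentials $U_\alpha(r)$ are continuous and piecewise $C^1$ on every compact subinterval of $(0,\infty)$, and $0<\beta<\infty$.
The particles move with constant velocity, and pair $\alpha$ collides at the rate
\begin{equation}\label{eq:rate}
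\beta\,\max\bigl(U_\alpha'(|\br_\alpha|)\,s_\alpha,\,0\bigr).
\end{equation}
A collision changes the velocities by
\begin{equation}\label{eq:rule}
\Delta\bv_i=\frac{p\,\be_\alpha}{m_i},\quad
\Delta\bv_j=-\frac{p\,\be_\alpha}{m_j},\quad
p=\frac{-2s_\alpha}{m_i^{-1}+m_j^{-1}} .
\end{equation}
It reverses $s_\alpha$ and conserves $\sum_i m_i|\bv_i|^2$.
Velocities are not redrawn.

We call a potential \emph{repulsive} if it is non-increasing.
In that case only approaching pairs collide, and probability can be removed from the problem.
A \emph{history} consists of a state at a time $t_0$, times $t_0<t_1<\dots<t_K$ and pairs $\alpha_1,\dots,\alpha_K$.
The particles fly freely, except that Eq.~\eqref{eq:rule} is applied to $\alpha_k$ at time $t_k$.
The only requirement is that this pair is then at non-zero distance and approaching.
Since these are strict inequalities, histories are \emph{stable}: a small change of the initial state and of the times again gives a history, with the same pairs.

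For repulsive potentials the first $K$ collisions of a run form a history.
Conversely, take a history in which no two particles ever coincide, and in which each collision occurs at a distance near which $U'_\alpha$ is continuous and negative.
The probability density for the first $K$ collisions to involve these pairs at given times is the product of the rates \eqref{eq:rate} and of the probability that nothing else happens.
By stability it is positive in a neighborhood of $(t_1,\dots,t_K)$.
This sequence of collisions therefore has positive probability.

\subsection{Two elementary cases}

Repulsion is necessary for a bound.
If $U$ is not repulsive, then $U'$ is continuous and positive near some $r_0$.
Let the relative position of two particles move along a side of a square inscribed in a circle of radius $r_0$ around the origin.
At the corner the motion is uphill, and a collision sends it along the next side.
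By the argument just given, any finite number of collisions can be reached with positive probability.

Next take repulsive particles of equal mass on a line, and suppose that they do not pass each other.
A collision swaps two velocities that are in the wrong order, which lowers the number of wrongly ordered pairs.
There are thus at most $n(n-1)/2$ collisions, whatever the distances at which they occur.
The feature that survives in higher dimensions is that the ordering of the velocities never repeats.

\section{Many particles in two or more dimensions}

\subsection{An upper bound}

\begin{theorem}\label{thm:upper}
For $d\ge2$ and $n\ge2$, every history in $\mathbb{R}^d$ has fewer than
\begin{equation}\label{eq:upper}
K_+=\bigl(3\cdot10^4\,d^{3/2}n^3\mu^6\bigr)^{2dn}
\end{equation}
collisions.
In particular, the scheme in open space almost surely performs fewer than $K_+$ collisions, for any repulsive potentials $U_\alpha$, any $\beta$ and any initial state.
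\end{theorem}

The ordering of the velocities is replaced by the following data.
For a state with distinct positions, list the constant $1$, all radial velocities $s_\alpha$, and all Cartesian components of the vectors $\bw_\alpha$ and $\be_\alpha$.
Put $N=\lceil264\sqrt d\,\mu^6\rceil$.
The \emph{type} of the state consists of the signs ($-$, $0$ or $+$) of
\begin{equation}\label{eq:type}
f\quad\text{and}\quad|f|-\frac jN\,|g|,\qquad j=1,\dots,N,
\end{equation}
for all $f$ and $g$ in the list.
Ratios are recorded because the velocities may be spread over arbitrarily many scales.

In appendix \ref{app:upper} we prove that the states after different collisions have different types.
The idea is that two states of the same type have nearly proportional velocities, as far as the pairs colliding in between can tell.
Energy conservation then forces the net change of velocity to be much smaller than the total impulse exchanged.
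This is impossible, because repulsive impulses cannot cancel each other that well.
It remains to count the types, which are sign patterns of polynomials in only $2dn$ variables.

\subsection{A cascade of grazing collisions}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $n\ge6$ and $q=\lfloor n/6\rfloor$.
Let the masses be equal, and let all pairs have the same non-constant repulsive potential.
There is an initial state in $\mathbb{R}^d$, with distinct positions and only one moving particle, such that for every $\delta>0$ at least
\begin{equation}\label{eq:lower}
K_-=(q!)^3/q
\end{equation}
collisions occur before time $\delta$ with positive probability.
\end{theorem}

Let $K_{\max}$ be the largest number of collisions that has positive probability for some initial state.
Since $\ln K_-=\frac12n\ln n-O(n)$, the two theorems give Eq.~\eqref{eq:main}.

The construction is given in appendix \ref{app:lower}.
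A particle leaves a row of resting particles almost at a right angle.
It then passes its points of closest approach to the members of the row in quick succession.
Just before each of these moments it can give that member an arbitrarily weak kick.
Each kick starts a slowed-down copy of the whole process among the remaining particles.
If it is weak enough compared with the next kick, these particles are still practically at rest afterwards and can be used again.
This reuse makes the growth factorial instead of exponential.

\subsection{Comparison with straight event chains}

Reference \cite{PdW} also has a straight event-chain version, following Ref.~\cite{BKW}, in which the one moving particle stops and hands its velocity $\bv$ to its partner.
In open space with repulsive potentials it behaves very differently.
Particle $i$ can hand over to $j$ only if $(\bx_j-\bx_i)\cdot\bv>0$.
The coordinate along $\bv$ of the moving particle therefore always increases, and a particle that has stopped stays behind.
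A chain has at most $n-1$ events.

\subsection{Lennard-Jones particles in a periodic box}

With an attractive tail, or in a box, the total number of collisions need not be bounded.
Theorem \ref{thm:upper} still controls the core of the potential, where the rates diverge.

Consider particles of equal mass in a periodic cube of side $L$, with $d\ge2$ and the minimum-image convention.
Let the common potential $U$ vanish beyond a cutoff $r_c<L/2$, be non-increasing on some interval $(0,r_0]$, and tend to infinity as $r\to0$.
The truncated-shifted Lennard-Jones potential is an example.
Define
\begin{equation}
a=\min\Bigl(r_0,\frac L{6n}\Bigr),\qquad F=\sup_{r\ge a}|U'(r)| ,
\end{equation}
and let $v=(\sum_i|\bv_i|^2)^{1/2}>0$.

\begin{theorem}\label{thm:box}
For this system and every initial state with distinct positions, almost surely the collisions do not accumulate and no two particles ever meet.
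The number of collisions up to time $T$ is stochastically dominated by
\begin{equation}\label{eq:box}
(K_++1)\bigl(\lceil vT/a\rceil+\Pi\bigr),
\end{equation}
where $\Pi$ is a Poisson variable with mean $\beta n^2vFT$.
\end{theorem}

The proof is in appendix \ref{app:box}.
The bound holds at every density and does not depend on the initial positions, however strongly the particles overlap.

\section{Discussion}

In open space with repulsive potentials, the random numbers of the rejection-free scheme decide which collisions occur, but they cannot produce more than $K_+$ of them.
For identical particles in fixed dimension this bound is sharp up to the constant in the exponent.
We have not determined that constant, and we do not know whether it grows with $d$.

These are worst-case results.
The cascade requires very precise timing, and we give no lower bound on its probability.
It does not suggest that ordinary simulations are slow.
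Likewise, Eq.~\eqref{eq:box} is a guarantee that the algorithm cannot stall, and not an estimate of its typical cost.

A hard-sphere trajectory with non-simultaneous collisions is a history, whatever the radii.
Theorem \ref{thm:upper} therefore also extends the $n^{O(n)}$ bound of Ref.~\cite{Burdzy} to arbitrary radii, and for equal masses it replaces the coefficient $c_d$ by $18d$.
Theorem \ref{thm:lower} does not carry over, because hard spheres cannot choose when to collide.
Angle and torsion potentials, for which three or four particles take part in a collision, are not covered by our arguments.

\appendix

\section{Proof of the upper bound}
\label{app:upper}

We may assume that no two particles ever coincide.
Indeed, fix the times and pairs of a history.
The initial states for which they define a history form an open set.
On this set the map to the state after $k$ collisions is a diffeomorphism onto its image, since a flight is linear and invertible and a collision is a smooth involution.
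A flight can bring a pair together only if $\br_\alpha$ and $\bw_\alpha$ are linearly dependent, and for $d\ge2$ such states form a null set.
So almost every initial state in the open set gives a history with the same number of collisions and no coincidences.

Velocities at a collision time are always taken just after the collision.
We will show that the $K+1$ states at $t_0,\dots,t_K$ have different types, and then count the types.

\subsection{Two states of the same type}

Suppose that the states at $t_a$ and $t_b$, with $a<b$, have the same type.
Symbols without a time argument refer to $t_a$, and primed symbols to $t_b$.
Sums over $k$ run over $a<k\le b$.
We write $p_k>0$ for the impulse of collision $k$ and $\Delta_k$ for the jump it causes, and put
\begin{equation}
S=2\sum_kp_k>0 .
\end{equation}
Since all masses are at least $1$, every pair $\gamma$ satisfies
\begin{equation}\label{eq:variation}
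\sum_k|\Delta_k\bw_\gamma|\le S .
\end{equation}
During a flight $|\br_\gamma|$ is a convex function of time, so $s_\gamma$ does not decrease.
For $t_a\le t\le\tilde t\le t_b$ this gives
\begin{equation}\label{eq:convex}
s_\gamma(\tilde t)-s_\gamma(t)\ge\sum_{t<t_k\le\tilde t}\be_\gamma(t_k)\cdot\Delta_k\bw_\gamma .
\end{equation}

We use the constants $R=32\mu^3$, $\epsilon=\sqrt d/N$, $\eta=2(\epsilon+1/R)$ and $\theta=2\eta+\epsilon(R+1)$.
Because $\epsilon\le1/(264\mu^6)$ and $R+5\le33\mu^3$,
\begin{equation}\label{eq:theta}
\theta=\frac4R+\epsilon(R+5)\le\frac1{4\mu^3}.
\end{equation}
Taking $g=1$ in Eq.~\eqref{eq:type} shows that corresponding components of $\be_\gamma$ and $\be_\gamma'$ differ by at most $1/N$.
Hence
\begin{equation}\label{eq:ends}
|\be_\gamma'-\be_\gamma|\le\epsilon .
\end{equation}

We call a pair \emph{slow} if $|\bw_\gamma|\le(R+1)S$ and \emph{fast} otherwise.
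We call it \emph{active} if it collides in $(t_a,t_b]$.

\subsection{Fast pairs keep their direction}

We claim that for a fast pair
\begin{equation}\label{eq:frozen}
|\be_\gamma(t)-\be_\gamma|\le\eta\qquad(t_a\le t\le t_b).
\end{equation}
Drop the index $\gamma$, and write $T=t_b-t_a$ and $t=t_a+\lambda T$ with $0<\lambda<1$.
Let $\bar\bw_1$ and $\bar\bw_2$ be the mean relative velocities on $[t_a,t]$ and $[t,t_b]$.
Then
\begin{equation}\label{eq:chord}
\br(t)=(1-\lambda)\br+\lambda\br'+\lambda(1-\lambda)T(\bar\bw_1-\bar\bw_2).
\end{equation}
By Eq.~\eqref{eq:variation}, $|\bar\bw_1-\bar\bw_2|\le S$ and
\begin{equation}
|\br|+|\br'|\ge|\br'-\br|\ge T(|\bw|-S)\ge TRS .
\end{equation}
Put $\rho=(1-\lambda)|\br|+\lambda|\br'|$.
The last term of Eq.~\eqref{eq:chord} has norm at most $\lambda(1-\lambda)(|\br|+|\br'|)/R\le\rho/R$.
The first two terms add up to $\rho\,\be+\lambda|\br'|(\be'-\be)$.
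With Eq.~\eqref{eq:ends} we get $|\br(t)/\rho-\be|\le\epsilon+1/R$.
Normalizing a vector at most doubles its distance to a given unit vector, which proves Eq.~\eqref{eq:frozen}.

Any two directions of a fast pair thus differ by at most $2\eta$.
Apply Eq.~\eqref{eq:convex} to $[t_a,t]$ and to $[t,t_b]$, and replace each $\be(t_k)$ by $\be(t)$.
By Eq.~\eqref{eq:variation},
\begin{equation}
\begin{split}
s(t)-s&\ge\be(t)\cdot(\bw(t)-\bw)-2\eta S,\\
s'-s(t)&\ge\be(t)\cdot(\bw'-\bw(t))-2\eta S .
\end{split}
\end{equation}
Since $s(t)=\be(t)\cdot\bw(t)$, every fast pair obeys
\begin{equation}\label{eq:fast}
\begin{split}
\be_\gamma(t)\cdot\bw_\gamma&\ge s_\gamma-2\eta S,\\
\be_\gamma(t)\cdot\bw_\gamma'&\le s_\gamma'+2\eta S .
\end{split}
\end{equation}

\subsection{A common scale factor}

Let $\mathcal A$ be the part of the list that consists of the radial velocities of the active pairs and the components of $\bw_\gamma$ for the slow pairs.
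Each $f\in\mathcal A$ satisfies
\begin{equation}\label{eq:min}
\min(|f|,|f'|)\le(R+1)S .
\end{equation}
For the components of slow pairs this holds by definition.
An active pair has a negative radial velocity just before its collision and a positive one just after.
The radial velocity can decrease only by jumps, of total size at most $S$, so $s_\alpha<S$ and $s_\alpha'>-S$.
As $s_\alpha$ and $s_\alpha'$ have the same sign, one of them has modulus at most $S$.

We now show that there is a $c>0$ with
\begin{equation}\label{eq:scale}
|f'-cf|\le(1+c)(R+1)S/N\quad\text{for all }f\in\mathcal A .
\end{equation}
Choose $g\in\mathcal A$ with the largest modulus at time $t_a$.
If $g=0$, all members of $\mathcal A$ vanish in both states and we take $c=1$.
Otherwise $g'\ne0$, and we take $c=|g'|/|g|$.
By equality of types, $|f|/|g|$ and $|f'|/|g'|$ lie in a common interval $[(j-1)/N,j/N]$, and $f$ and $f'$ have the same sign.
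Therefore $|f'-cf|\le|g'|/N$.
Finally $|g'|\le(1+c)\min(|g|,|g'|)$, and Eq.~\eqref{eq:min} gives Eq.~\eqref{eq:scale}.

It follows that for every collision $k$, with $\alpha=\alpha_k$,
\begin{equation}\label{eq:key}
\be_\alpha(t_k)\cdot(\bw_\alpha'-c\,\bw_\alpha)\le(1+c)\,\theta S .
\end{equation}
Indeed, if $\alpha$ is slow, Eq.~\eqref{eq:scale} gives $|\bw_\alpha'-c\bw_\alpha|\le(1+c)\epsilon(R+1)S$.
If $\alpha$ is fast, Eq.~\eqref{eq:fast} bounds the left-hand side by $s_\alpha'-cs_\alpha+2(1+c)\eta S$, and Eq.~\eqref{eq:scale} applies to $f=s_\alpha$.

\subsection{The net change of velocity is small}

Let $\bV_i=\bv_i'-\bv_i$ and $\|\bV\|^2=\sum_im_i|\bV_i|^2$.
Conservation of energy implies
\begin{equation}
\sum_im_i\bV_i\cdot\bv_i'=-\sum_im_i\bV_i\cdot\bv_i=\tfrac12\|\bV\|^2 .
\end{equation}
Writing $m_i\bV_i$ as a sum of impulses by Eq.~\eqref{eq:rule}, we obtain
\begin{equation}
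\begin{split}
\tfrac12(1+c)\|\bV\|^2&=\sum_im_i\bV_i\cdot(\bv_i'-c\,\bv_i)\\
&=\sum_kp_k\,\be_{\alpha_k}(t_k)\cdot(\bw_{\alpha_k}'-c\,\bw_{\alpha_k}).
\end{split}
\end{equation}
Equations \eqref{eq:key} and \eqref{eq:theta}, with $\sum_kp_k=S/2$, give
\begin{equation}\label{eq:small}
\|\bV\|^2\le\theta S^2\le\frac{S^2}{4\mu^3}.
\end{equation}

\subsection{The net change of velocity is large}

Here we use that $\sum_{i<j}m_im_j|\bx_i-\bx_j|$ is convex in time under repulsive forces.
This is the particle form of the interaction Morawetz inequality \cite{Tao}.
Related bounds on the total impulse of hard spheres are given in Refs.~\cite{Denlinger,Serre}.

For $\gamma=(i,j)$ put $m_\gamma=m_im_j$.
If collision $k$ involves $i$ and $j$, then, with all directions taken at $t_k$,
\begin{multline}\label{eq:morawetz}
\sum_\gamma m_\gamma\,\be_\gamma\cdot\Delta_k\bw_\gamma
=p_k(m_i+m_j)\\
+p_k\sum_{l\ne i,j}m_l\,\be_{ij}\cdot(\be_{il}-\be_{jl})\ge2p_k .
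\end{multline}
The terms of the last sum are non-negative because
\begin{equation}
\br_{ij}\cdot(\be_{il}-\be_{jl})=(|\br_{il}|+|\br_{jl}|)(1-\be_{il}\cdot\be_{jl}).
\end{equation}
Summing Eq.~\eqref{eq:morawetz} over $k$ yields
\begin{equation}\label{eq:sumI}
S\le\sum_\gamma m_\gamma I_\gamma,\qquad I_\gamma=\sum_k\be_\gamma(t_k)\cdot\Delta_k\bw_\gamma .
\end{equation}

Every pair satisfies
\begin{equation}\label{eq:I}
I_\gamma\le|\bw_\gamma'-\bw_\gamma|+\theta S .
\end{equation}
For a fast pair, replace $\be_\gamma(t_k)$ by $\be_\gamma$, at a cost of at most $\eta S$ by Eq.~\eqref{eq:frozen}.
For a slow pair, Eq.~\eqref{eq:convex} gives
\begin{equation}
I_\gamma\le s_\gamma'-s_\gamma=\be_\gamma'\cdot(\bw_\gamma'-\bw_\gamma)+(\be_\gamma'-\be_\gamma)\cdot\bw_\gamma ,
\end{equation}
and the last term is at most $\epsilon(R+1)S$ by Eq.~\eqref{eq:ends}.

Now $\sum_\gamma m_\gamma\le\mu^2/2$ and $\sum_{i<j}m_im_j|\bV_i-\bV_j|^2\le\mu\|\bV\|^2$.
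By Eqs.~\eqref{eq:sumI} and \eqref{eq:I} and the Cauchy-Schwarz inequality,
\begin{equation}
S\le(\mu^3/2)^{1/2}\|\bV\|+\tfrac12\theta\mu^2S .
\end{equation}
Since $\theta\mu^2\le1$, we find $\|\bV\|^2\ge S^2/(2\mu^3)$.
This contradicts Eq.~\eqref{eq:small}, so the $K+1$ types are different.

\subsection{Counting the types}

We use Warren's theorem \cite{Warren}: $m$ real polynomials of degree at most $D$ in $\ell\le m$ variables take at most $(4eDm/\ell)^\ell$ sign patterns without zeros.
If zeros are allowed, the number is at most $(8eDm/\ell)^\ell$.
This standard extension follows by choosing one point for each pattern and replacing every polynomial $P$ by the two polynomials $P\pm\xi$, with $\xi>0$ smaller than all non-zero values of $|P|$ at those points.

Our list has $Q=1+(2d+1)n(n-1)/2\le\frac54dn^2$ entries.
Each has the form $f=P_f/\sqrt{G_f}$, where $P_f$ is a polynomial of degree at most $2$ in the $\ell=2dn$ coordinates of the state, and $G_f$ is $1$ or some $|\br_\alpha|^2$.
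The signs in Eq.~\eqref{eq:type} are those of $P_f$ and of
\begin{equation}
P_f^2G_g-(j/N)^2P_g^2G_f .
\end{equation}
We may thus take $D=6$ and $m=(N+1)Q^2$.
With $N+1\le265\sqrt d\,\mu^6$,
\begin{equation}
\frac{8eDm}{\ell}\le24e\cdot265\cdot\frac{25}{16}\,d^{3/2}n^3\mu^6 ,
\end{equation}
and the numerical factor is less than $3\cdot10^4$.
Hence $K+1\le K_+$, which proves Theorem \ref{thm:upper}.

\section{Proof of the lower bound}
\label{app:lower}

Nearly perpendicular collisions and widely separated scales also underlie the exponential hard-sphere examples of Ref.~\cite{BI}.
The additional ingredient here is the choice of the collision times, which lets the same particles serve at many levels of the cascade.

\subsection{The configuration}

Since $U$ is repulsive and not constant, $U'$ is continuous and negative on an open interval $J$.
Fix $r_0\in J$.
Take an equilateral triangle of side $h=(1+\sqrt3)r_0$, with vertices $\mathbf P_\ell$ and unit side vectors $\btau_\ell=(\mathbf P_{\ell+1}-\mathbf P_\ell)/h$, where $\ell$ is counted modulo $3$.
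All motion takes place in its plane.
Because $\btau_\ell\cdot\btau_{\ell+1}=-\frac12$, the vector
\begin{equation}
\bnu_\ell=\tfrac2{\sqrt3}\bigl(\btau_\ell+\tfrac12\btau_{\ell+1}\bigr)
\end{equation}
has unit length and is perpendicular to $\btau_{\ell+1}$.

Choose distinct numbers $b_1,\dots,b_q$ close to $2r_0/\sqrt3$.
There are $3q$ \emph{units} $u=(\ell,j)$.
Each consists of a receiver and a sender, whose sites are respectively
\begin{equation}
\mathbf B_u=\mathbf P_{\ell+1}-b_j\btau_\ell,\qquad
\mathbf A_u=\mathbf P_{\ell+1}+\tfrac12b_j\btau_{\ell+1}.
\end{equation}
The $q$ units $u'=(\ell+1,j')$ are the \emph{successors} of $u$.
We have
\begin{equation}
\begin{split}
\mathbf A_u-\mathbf B_u&=\tfrac{\sqrt3}2\,b_j\,\bnu_\ell,\\
\mathbf B_{u'}-\mathbf A_u&=D_{uu'}\,\btau_{\ell+1},
\end{split}
\end{equation}
with $D_{uu'}=h-b_{j'}-b_j/2$.
Both distances are close to $r_0$.
We take the $b_j$ so close to $2r_0/\sqrt3$ that all these distances lie in $J$ and all $6q$ sites are distinct.
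For fixed $u$ the numbers $D_{uu'}$ are distinct.
In the histories below a sender collides only with its own receiver or with the receiver of a successor.

A unit vector $\bz$ in the plane is \emph{admissible} for $u=(\ell,j)$ if
\begin{equation}
\bz\cdot\bnu_\ell>0\quad\text{and}\quad\bz\cdot\btau_{\ell+1}<0 .
\end{equation}
This is an open condition, and $\btau_\ell$ satisfies it.

For a set $\mathcal F$ of units and $u\in\mathcal F$, let $W(\mathcal F,u)$ be the number of sequences of distinct units of $\mathcal F$ that start with $u$ and in which each further unit is a successor of the previous one.
With $\mathcal F'=\mathcal F\setminus\{u\}$,
\begin{equation}\label{eq:W}
W(\mathcal F,u)=1+\sum_{u'}W(\mathcal F',u'),
\end{equation}
where $u'$ runs over the successors of $u$ in $\mathcal F'$.

\subsection{The induction}

\emph{Claim.}
Let $u\in\mathcal F$, let $\bz$ be admissible for $u$, and let $\delta>0$.
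At time $0$ put the particles of $\mathcal F$ at their sites, all at rest except the receiver of $u$, which has velocity $\bz$.
Then these particles have a history with at least $W(\mathcal F,u)$ collisions in $(0,\delta)$.

We use induction on the size of $\mathcal F$.
Write $u=(\ell,j)$.
Let the receiver of $u$ collide with its sender at a small time $t_*>0$.
The unit vector $\mathbf n$ from receiver to sender then points along $\frac{\sqrt3}2b_j\bnu_\ell-t_*\bz$.
For small $t_*$ we have $\bz\cdot\mathbf n>0$, so the pair is approaching.
The sender leaves with velocity $\bw=(\bz\cdot\mathbf n)\,\mathbf n$.
If $u$ has no successor in $\mathcal F'$, this one collision proves the claim.
This covers the case $\mathcal F=\{u\}$.

Admissibility gives $\bw\cdot\btau_{\ell+1}>0$.
If no further collision occurs, the sender approaches the receiver of a successor $u'$ until the time
\begin{equation}
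T_{u'}=t_*+D_{uu'}\,\frac{\bw\cdot\btau_{\ell+1}}{|\bw|^2}>t_* .
\end{equation}
These times are distinct.
As $t_*\to0$, the velocity $\bw$ tends to the non-zero vector $(\bz\cdot\bnu_\ell)\bnu_\ell$, so $T_{u'}\to0$.
Let $\bz_{u'}$ be the unit vector from the sender to that receiver at time $T_{u'}$.
It is perpendicular to $\bw$ and tends to $\btau_{\ell+1}$.
We fix $t_*$ so small that every $T_{u'}<\delta$ and every $\bz_{u'}$ is admissible for $u'$.

Number the successors in $\mathcal F'$ as $u_1,\dots,u_m$ in the order of their times $T_i=T_{u_i}$, and choose
\begin{equation}
t_*<\sigma_1<T_1<\sigma_2<\dots<T_m<\sigma_{m+1}=\delta .
\end{equation}
Let $X_i$ be the state at time $\sigma_i$ if no collision occurs after $t_*$.
In this state all particles of $\mathcal F'$ are at rest at their sites.
We show, for $i=m+1,m,\dots,1$ in turn, that there is a history starting from $X_i$ with at least $\sum_{k=i}^mW(\mathcal F',u_k)$ collisions in $(\sigma_i,\delta)$.
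For $i=m+1$ there is nothing to prove.

Suppose this holds for $i+1$.
By stability, the same times and pairs give a history from every state in some neighborhood $\mathcal N$ of $X_{i+1}$.
Start from $X_i$, and let the sender of $u$ collide with the receiver of $u_i$ at time $T_i-\xi>\sigma_i$, where $\xi>0$.
The pair is still approaching.
The receiver gets a velocity $\kappa\bz'$, where $\bz'$ is the unit vector from sender to receiver and $\kappa=\bw\cdot\bz'>0$.
As $\xi\to0$ we have $\bz'\to\bz_{u_i}$ and $\kappa\to0$.
In particular, $\bz'$ is admissible for $u_i$ when $\xi$ is small.

Apply the claim to the smaller set $\mathcal F'$, with unit $u_i$, direction $\bz'$ and time limit $\kappa(\sigma_{i+1}-T_i)$.
In the resulting history multiply all velocities by $\kappa$ and all time intervals by $1/\kappa$.
This lets the particles of $\mathcal F'$ perform at least $W(\mathcal F',u_i)$ collisions between $T_i-\xi$ and $\sigma_{i+1}$, while the two particles of $u$ fly freely.

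This inserted history depends on $\xi$, but by energy conservation no particle in it ever has a speed above $\kappa$.
The velocity of the sender of $u$ has changed by $\kappa$ in norm, and the receiver of $u$ is unaffected.
At time $\sigma_{i+1}$ every velocity is therefore within $\kappa$, and every position within $\kappa\delta$, of its value in $X_{i+1}$.
For small $\xi$ the state lies in $\mathcal N$, and we append the history already constructed.
This proves the statement for $i$.

The case $i=1$, together with the collision at $t_*$ and Eq.~\eqref{eq:W}, proves the claim.

\subsection{The number of collisions}

Take for $\mathcal F$ all $3q$ units, with $u=(0,1)$ and $\bz=\btau_0$.
A sequence that uses every unit visits the three values of $\ell$ cyclically, and the order within each class is free apart from the first entry.
Hence $W(\mathcal F,u)\ge(q-1)!\,q!\,q!=K_-$.

Place the remaining $n-6q$ particles at rest at further distinct sites.
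They take no part in the history.
All speeds are at most $1$, so up to time $\delta$ every particle stays within $\delta$ of its site.
It suffices to treat small $\delta$.
Then no two particles coincide and all collisions occur at distances in $J$.
By the remark on positive probability in Sec.~II, this proves Theorem \ref{thm:lower}.

\section{Proof for the periodic box}
\label{app:box}

Let $\zeta$ be the first time at which collisions accumulate or two particles meet.
Call a collision \emph{outer} if it occurs at a distance of at least $a$, and \emph{inner} otherwise.
Since $v$ is conserved and $|s_\alpha|\le\sqrt2\,v$, the total rate of outer collisions is at most $\beta n^2vF$.
By thinning, they can be generated as a subset of the points of a Poisson process with this rate.
Let $\Pi$ be the number of its points in $[0,T]$.

Cut the interval $[0,\min(\zeta,T))$ at these points and at the multiples of $a/v$.
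This gives at most $\lceil vT/a\rceil+\Pi$ pieces, and almost surely no inner collision falls on a cut.
Within a piece each particle moves at most $a$, and all collisions are inner.
Because $a\le r_0$, they involve approaching pairs.

Link two particles if their periodic distance at the start of the piece is less than $3a$.
Only linked pairs can collide during the piece.
Lift each connected group of particles to $\mathbb{R}^d$, using minimum images along a spanning tree.
During the piece two members of a group stay within $3a(n-1)+2a<L/2$ of each other, so their lifted separation is the minimum-image separation.
Every finite initial sequence of collisions in the piece is thus a history in $\mathbb{R}^d$.
By Theorem \ref{thm:upper}, the piece contains fewer than $K_+$ collisions.
Adding the outer collisions gives the bound \eqref{eq:box} up to time $\min(\zeta,T)$.

As $T$ is arbitrary, collisions cannot accumulate at a finite $\zeta$.
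If two particles met at $\zeta$, they would therefore do so at the end of a straight flight, after finitely many collisions.
Along such a flight their potential energy tends to infinity, so the integral of the rate \eqref{eq:rate} diverges.
Given the state at its start, the flight is completed without a collision with probability zero.
There are only countably many flights, so $\zeta=\infty$ almost surely.
This proves Theorem \ref{thm:box}.

\end{document}
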